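# A Tight Logarithmic Gap Between Block and Sequential Description Length in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far apart block and sequential description lengths can be when binary labels are a function of iid features with an unknown distribution. Differential description length (DDL) treats the two as nearly equal, and estimates generalization error by the slope of either one. For every $d$ we construct a class whose labels on any $n$ features can be block coded with $\log n+11d$ bits. Under one fixed prior on sources, every learner nevertheless has expected log-loss at least $d/(16(n+1))$ at every sample size $n\ge d$. The slope of this block codelength is thus too small by a factor of order $d$, and DDL computed from it can select the worse of two models. We also show that, over finite alphabets, the largest ratio of minimax sequential to minimax block codelength is $\Theta(\log n)$. The construction is a secret sharing scheme in which the compatible values of any two shares form a forest.

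## 1 Introduction

Minimum description length (MDL), which goes back to Rissanen (1978, 1986), ranks models by the number of bits they need for the data. Abolfazli, Høst-Madsen and Zhang (2019) adapted it to the estimation of generalization error. If $C(n)$ is the codelength of the first $n$ labels given the features, their estimate is
$$
\mathrm{DDL}=\frac{C(n)-C(m)}{n-m},\qquad m<n. \tag{1}
$$
The argument has two steps. For a sequential coder, the expected increment of $C$ is a generalization error. Next, block and sequential coders often have almost the same length, so either can be used in (1).

We study the second step. A block coder knows all $n$ features before it codes the first label, while a sequential coder knows only the features seen so far. For adversarial features this matters greatly, already for thresholds. For iid features a standard argument limits the loss to a factor $O(\log n)$; see Qian, Rakhlin and Zhivotovskiy (2024) and Proposition 1 below. We show that this factor is attained with binary, noiseless labels.

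The closest earlier work bounds the sequential codelength through the VC dimension $v$. Bhatt and Kim (2021) compared causal and noncausal side information and asked for a sequential coder with regret $O(v\log n)$. Bilodeau, Foster and Roy (2023) and Wu et al. (2023) obtained $O(v\log^2 n)$, and Wu and Szpankowski (2026) obtained regret logarithmic in $n$ for every VC class. Sequential coding therefore has the same dependence on $n$ as the Sauer bound on block codelength. Our examples show that it cannot match the block codelength itself up to a universal constant.

Antos and Lugosi (1998) and Bousquet et al. (2023) proved lower bounds in which the source does not change with $n$. The latter use trees of shattered sets to obtain error $\Omega(d/n)$ for infinitely many $n$. We need that bound at every $n$, in a class with only $2^{O(d)}n$ labelings. Features that reveal the labels of other features appear in Blum (1994), for a computational purpose.

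## 2 Theory

A model is a class $\mathcal H$ of functions from a feature alphabet to $\{0,1\}$. A *source* is a pair $(h,p)$, where $h\in\mathcal H$ and $p$ is any distribution on features. The features $X_1,X_2,\ldots$ are iid from $p$, and $Y_t=h(X_t)$. The coder knows neither $h$ nor $p$. All coders are measurable, $\log$ has base 2, and codelengths are not rounded to integers.

### 2.1 Block Coding, Sequential Coding and Learning

Given $x^n$, the best worst-case block coder enumerates the possible labelings. Its length and its maximum length are
$$
B(x^n)=\log\bigl|\{(h(x_1),\ldots,h(x_n)):h\in\mathcal H\}\bigr|,
\qquad B_n=\max_{x^n}B(x^n).
$$

Let $R=2^\rho$ with $\rho\ge0$ an integer. A coder with *lookahead* $R$ codes the label $Y_t$ with
$$
\ell_t=-\log q_t(Y_t\mid X^{Rt},Y^{t-1})
$$
bits. For $R=1$ this is an ordinary sequential coder, and $E\ell_t$ is the expected generalization error of a learner trained on $t-1$ samples. The minimax codelength is
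$$
S_n(R)=\inf_q\sup_{(h,p)}E\sum_{t=1}^n\ell_t .
$$

We first record the standard conversion of a block coder into a learner.

**Proposition 1.** *There is a coder with $R=1$ such that $E\ell_t\le EB(X^t)/t$ for every source and every $t$.*

*Proof.* Let $Q$ be uniform on the labelings of $X^t$. Take $q_t$ to be the average of $Q(y_t\mid Y^j)$ over $j=0,\ldots,t-1$. Use Jensen's inequality, and exchange samples $j+1$ and $t$ in the $j$th term. This gives
$$
E\ell_t\le\frac1t\sum_{j=0}^{t-1}E[-\log Q(Y_{j+1}\mid Y^j)]=\frac{EB(X^t)}t.\qquad\square
$$

Thus the block codelength *per sample* is an achievable generalization error. DDL replaces it by the slope, which can be much smaller. The next two theorems show that the slope need not be achievable.

**Theorem 1.** *For all integers $d\ge1$ and $\rho\ge0$ there are a class and a prior on its sources such that, for all $n$ and $t$ and every coder with lookahead $2^\rho$,*
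$$
\boxed{\,B_n\le\log n+(11+3\rho)d,\qquad E\ell_t\ge\frac1{16}\min\Bigl(1,\frac dt\Bigr).\,} \tag{2}
$$
*The expectation includes the prior. For each such coder, almost surely over the source and the data,*
$$
\liminf_{n\to\infty}\frac1{\ln n}\sum_{t=1}^n\ell_t\ge\frac d{16}. \tag{3}
$$
*The feature alphabet is infinite. For every $T$ there are also a class and a prior on a finite alphabet for which (2) holds for all $n,t\le T$.*

For $\rho=0$ the infinite class has VC dimension $O(d)$, since $2^v\le2^{11d}v$. The proof also bounds the probability of a wrong prediction from below by $\min(1,d/t)/32$. This matches the $O(d/t)$ upper bound of Haussler, Littlestone and Warmuth (1994).

If the block codelength is measured on the sampled features, the gap can grow with $n$ in one fixed problem.

**Theorem 2.** *For every $\gamma>0$ and integer $\rho\ge0$ there are a class on an infinite alphabet and a prior on its sources such that, for every coder with lookahead $2^\rho$,*
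$$
EB(X^n)\le\log n+(11+3\rho+o(1))(\log n)^\gamma,
\qquad
E\ell_n\ge(1-o(1))\frac{(\log n)^\gamma}{16n}.
$$
*Both expectations include the prior.*

For $\gamma\ge1$, Proposition 1 is therefore tight up to a constant at all large sample sizes simultaneously. For $\gamma=1$, the expected block codelength is $O(\log n)$, as in a parametric model, but every sequential coder needs $\Omega(\log^2n)$ bits on average.

The third theorem gives the worst-case order for each lookahead.

**Theorem 3.** *Let $n\ge4$, $2\log n\le b\le n$ and $R=2^\rho$. Over all classes on finite alphabets with $B_n\le b$,*
$$
\sup_{\mathcal H}S_n(R)=\Theta\!\left(b+\frac{b\log(n/b)}{\log 2R}\right), \tag{4}
$$
*with absolute constants. The supremum of $S_n(1)/B_n$ over classes on finite alphabets with $B_n>0$ is $\Theta(\log n)$.*

### 2.2 Construction

We want the labels of a few rare features to be unpredictable at every time. To keep the block codelength small, these labels must be determined by still rarer features that arrive later. Secret sharing achieves this. However, shares that can be combined freely create many new labelings of their own. We therefore need a scheme in which few combinations of shares are compatible.

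Let $\mathcal S$ be a countable set of at least two *slots*. A *rule* is a pair $(A,a)$, where $A\subset\mathcal S$ is finite and nonempty and $a\notin A$. Fix a set of rules. For $V\subset\mathcal S$ put
$$
r(V)=\{a:(A,a)\text{ is a rule for some }A\subset V\},
$$
and call $V$ *closed* if $r(V)\subset V$.

**Lemma 1.** *There is a set $\Omega$ of configurations $\omega=(s_a,\beta_a)_{a\in\mathcal S}$, with $s_a\in\{0,1\}^{\mathbb N}$ and $\beta_a\in\{0,1\}$, and a probability law on $\Omega$ with the following properties.*

*(a) For each rule $(A,a)$, the strings $(s_c)_{c\in A}$ determine $(s_a,\beta_a)$ on $\Omega$.*

*(b) If $V$ is closed and $a\notin r(V)$, then $\beta_a$ is a fair bit independent of $\bigl((s_c)_{c\in V},(\beta_c)_{c\ne a}\bigr)$.*

*(c) For $a\ne c$, the bipartite graph with edges $(s_a(\omega),s_c(\omega))$, $\omega\in\Omega$, has no cycle.*

*Proof.* Draw the $\beta_a$ as independent fair bits, and start with empty strings. We use two kinds of operation. Each uses fresh randomness, and addition is modulo 2.

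- **Share$(A,a)$**, for a rule $(A,a)$. Concatenate $\beta_a$ with the current $s_a$. Draw $|A|$ strings uniformly, subject to their sum being this word. Append one to each $s_c$, $c\in A$.
- **Link$(a,c)$**, for $a\ne c$. Consider binary vectors whose coordinates are indexed by all pairs of strings of the current lengths of $s_a$ and $s_c$. Let $e(s_a,s_c)$ be the unit vector of the current pair. Draw a uniform vector $u$. Append $u$ to $s_a$ and $u+e(s_a,s_c)$ to $s_c$.

Share is the additive scheme of Ito, Saito and Nishizeki (1987). Link is a form of the classical mod 2 homology cover of a graph.

There are countably many operations. Fix a schedule in which each occurs infinitely often. All lengths are then deterministic and tend to infinity. Let $\Omega$ be the set of all possible outcomes.

(a) Each execution of Share$(A,a)$ writes blocks at known positions of the strings in $A$. Their sum is $\beta_a$ followed by a prefix of $s_a$. These prefixes become arbitrarily long.

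(b) Condition on all the bits $\beta_c$ and on the past of the process. Consider what one operation appends to the strings in $V$.

If some recipient lies outside $V$, the blocks appended inside $V$ are independent and uniform. If both slots of a Link lie in $V$, the operation uses only current strings in $V$. If Share$(A,c)$ has $A\subset V$, then $c\in r(V)\subset V$. It therefore uses only a current string in $V$ and a bit indexed by $r(V)$.

By induction, the law of $(s_c)_{c\in V}$ given all the bits depends only on the bits indexed by $r(V)$. This proves (b).

(c) Suppose there is a cycle. Choose an execution of Link$(a,c)$ so late that, on each side of the graph, the vertices of the cycle already have distinct prefixes. Write $\bar s$ for the prefix of $s$ before this execution, and $u(s)$ for the block it appends. Every edge $(s,s')$ satisfies
$$
u(s)+u(s')=e(\bar s,\bar s').
$$
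Sum over the edges of the cycle. Each vertex occurs twice, so the left side is zero. The right side is a nonempty sum of distinct unit vectors, a contradiction. $\square$

We now choose the slots and rules. Fix integers $1\le d_1\le d_2\le\cdots$. *Level* $k$ has $d_k$ slots, and $|a|$ denotes the level of slot $a$. Define
$$
W_k(A)=\sum_{a\in A}\max(|a|-k-\rho,\,0).
$$
For finite $A$, declare $(A,a)$ a rule when all slots of $A$ have level above $|a|$ and
$$
W_{|a|}(A)\ge4d_{|a|}. \tag{5}
$$

Apply Lemma 1. A feature is a pair $(a,s)\in\mathcal S\times\{0,1\}^{\mathbb N}$. Each $\omega\in\Omega$ defines a source:

- $h_\omega(a,s)=1$ exactly when $s=s_a$ and $\beta_a=1$.
- $p_\omega$ gives probability $2^{-|a|}/d_{|a|}$ to the feature $(a,s_a)$.

The class is $\mathcal H=\{h_\omega:\omega\in\Omega\}$, and the prior is the law of $\omega$. The slots of the sampled features are independent of $\omega$.

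The set $\Omega$ is compact, being a continuous image of the space of random bits. The feature sequences that admit a given labeling therefore form a $\sigma$-compact set, so $B(x^n)$ is measurable.

### 2.3 Analysis

We first bound the block codelength. The features in this bound are arbitrary and need not come from any one $p_\omega$.

**Lemma 2.** *If no feature in $x^n$ has level above $K$, then $B(x^n)\le\log n+(11+3\rho)d_K$.*

*Proof.* Put $d=d_K$ and delete repeated features. Take an $\omega$ whose labeling of $x^n$ is not all zero, and let $A_0$ be the set of slots of the listed features labeled 1. Let $k$ be the largest level with $W_k(A_0)\ge4d_k$, or $k=0$ if there is none. Put
$$
A=\{a\in A_0:|a|>k\}.
$$
This set is nonempty, so $k<K$. For $|a|\le k$,
$$
W_{|a|}(A)\ge W_k(A)=W_k(A_0)\ge4d_k\ge4d_{|a|},
$$
so $(A,a)$ is a rule. By Lemma 1(a), the features $(c,s_c)$, $c\in A$, determine $h_\omega$ on all levels up to $k$. Above level $k$ they are exactly the listed features labeled 1. Hence $k$ and these features determine the labeling.

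By the choice of $k$,
$$
W_{k+1}(A)<4d. \tag{6}
$$
In particular, $A$ lies in levels $k+1,\ldots,k+\rho+4d$. Let $n_k$ be the number of listed features in these levels. Then $\sum_kn_k\le(\rho+4d)n$.

Fix $k$ and $A$. Form a graph on the listed features with slots in $A$, joining two if they occur in a common configuration. The features to be counted form a clique in this graph.

Take any $w$ vertices, of which $w_a$ are in slot $a$. By Lemma 1(c), they span at most
$$
\sum_{\{a,c\}\subset A}(w_a+w_c)=(|A|-1)w
$$
edges. We can therefore delete the vertices one at a time, each having degree at most $2(|A|-1)$ when it is deleted. Charge each clique to its first deleted vertex, as in Wood (2007). There are then at most $4^{|A|-1}n_k$ nonempty cliques.

Next we sum over the sets $A$ that lie in levels $k+1,\ldots,K$ and satisfy (6). In $W_{k+1}$, at most $(\rho+1)d$ of these slots have weight zero, and at most $d$ have each weight $i\ge1$. Thus
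$$
\sum_A4^{|A|}\le\sum_A4^{|A|}2^{4d-W_{k+1}(A)}
\le2^{4d}\,5^{(\rho+1)d}\prod_{i\ge1}(1+4\cdot2^{-i})^d
\le2^{8d}\,5^{(\rho+1)d}.
$$
The last step uses $\prod_{i\ge1}(1+4\cdot2^{-i})\le9e^{1/2}<16$.

Put $j=(\rho+1)d$. Summing over $k$ and adding the zero labeling, the number of labelings is at most
$$
1+n(d+\rho/4)\,2^{8d}5^j\le n\,2^{8d}8^j=n\,2^{(11+3\rho)d},
$$
because $d+\rho/4\le j$ and $j+\tfrac12\le(8/5)^j$ for every integer $j\ge1$. $\square$

We turn to the sequential codelength. Let $a_t$ be the slot of $X_t$, and let $k(t)$ be the least $k\ge1$ with $d_k2^k\ge2t$. With $k=k(t)$, let $I_t$ be the indicator of the event
$$
|a_t|=k,\qquad a_t\notin\{a_1,\ldots,a_{t-1}\},\qquad W_k(\{a_1,\ldots,a_{Rt}\})<4d_k. \tag{7}
$$

**Lemma 3.** *We have $EI_t\ge2^{-k(t)}/4$. Conditionally on any slot sequence with $I_t=1$, the label $Y_t$ is a fair bit independent of $(X^{Rt},Y^{t-1})$.*

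*Proof.* The first condition in (7) has probability $2^{-k}$. Condition on such a value of $a_t$. The second condition fails with probability at most $t2^{-k}/d_k\le\frac12$. The expected weight in the third is at most
$$
Rt\sum_{i\ge1}i\,2^{-(k+\rho+i)}=2t\,2^{-k}\le d_k.
$$
By Markov's inequality, the third condition fails with probability at most $\frac14$. This proves the first claim.

Now assume (7). Let $V$ consist of $a_1,\ldots,a_{Rt}$ and all slots below level $k$. For $j\ge k$,
$$
W_j(V)\le W_k(V)<4d_k\le4d_j.
$$
So $r(V)$ lies below level $k$. Hence $V$ is closed and $a_t\notin r(V)$. The observed features are functions of the strings in $V$, and the observed labels are bits $\beta_c$ with $c\ne a_t$. Since $Y_t=\beta_{a_t}$, Lemma 1(b) applies. $\square$

A fair bit costs at least one bit in expectation, and losses are nonnegative. Also, if $k=k(t)>1$ then $d_{k-1}2^{k-1}<2t$. Therefore
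$$
E\ell_t\ge EI_t\ge
\begin{cases}
1/8,&k(t)=1,\\
d_{k(t)-1}/(16t),&k(t)>1.
\end{cases} \tag{8}
$$

*Proof of Theorem 1, infinite alphabet.* Take $d_k=d$ for all $k$. Lemma 2 and (8) give (2).

For (3), condition on the slot sequence. By Lemma 3,
$$
M_n=\prod_{t\le n:\,I_t=1}2q_t(Y_t\mid X^{Rt},Y^{t-1})
$$
is a nonnegative martingale, so it is almost surely bounded. Consequently
$$
\sum_{t\le n}\ell_t\ge\sum_{t\le n}I_t-\log M_n\ge\sum_{t\le n}I_t-O(1)\quad\text{a.s.}
$$

Put $Z_k=\sum_{t:k(t)=k}I_t$. Each time counted in $Z_k$ is a first visit to a slot of level $k$, so $0\le Z_k\le d$. Moreover, $Z_j$ depends only on the first $N_j=Rd2^{j-1}$ sampled slots.

For $k>j$, recompute $Z_k$ after replacing these $N_j$ slots by a fixed slot of level 1. The result is independent of $Z_j$. It differs from $Z_k$ only if a replaced slot had level at least $k$, which has probability at most $Rd2^{j-k}$. Hence
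$$
|\mathrm{cov}(Z_j,Z_k)|\le Rd^32^{j-k},
\qquad
\mathrm{var}\sum_{k\le J}Z_k=O(J).
$$
Apply Chebyshev's inequality and the Borel–Cantelli lemma along square values of $J$, and use $Z_k\le d$ between squares. This gives $\sum_{k\le J}(Z_k-EZ_k)=o(J)$ almost surely. By (8), $\sum_{t\le n}I_t\ge(d/16-o(1))\ln n$ almost surely, which proves (3). $\square$

*Proof of Theorem 2.* Take $d_k=\lceil k^\gamma\rceil$. The highest level $K$ among $n$ samples satisfies $P(K>\log n+j)\le2^{1-j}$ for $j\ge0$. Hence $Ed_K\le(1+o(1))(\log n)^\gamma$, and Lemma 2 gives the first bound. Since $k(n)=(1+o(1))\log n$, the second follows from (8). $\square$

### 2.4 Finite Alphabets

Lemma 1 uses infinite strings to remove all cycles. For a finite horizon it is enough to remove short cycles. We do this with a theorem of Otto (2012; see also Otto, 2018), which is used only in this subsection.

Let a group $G$ be generated by involutions indexed by a finite set $\mathcal E$. Write $G[\alpha]$ for the subgroup generated by $\alpha\subset\mathcal E$. A *coset cycle* of length $j\ge2$ is a cyclic sequence $(g_i,\alpha_i)_{i\in\mathbb Z_j}$ such that, for all $i$,
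$$
g_{i+1}\in g_iG[\alpha_i],\qquad
g_iG[\alpha_{i-1}\cap\alpha_i]\cap g_{i+1}G[\alpha_i\cap\alpha_{i+1}]=\emptyset .
$$

**Theorem (Otto).** *For every $T\ge2$, every finite group with involutive generators indexed by $\mathcal E$ is the image, under a homomorphism preserving the generators, of a finite such group with no coset cycle of length at most $T$.*

In such a group,
$$
G[\alpha]\cap G[\alpha']=G[\alpha\cap\alpha']. \tag{9}
$$
Indeed, an element $g$ of the left side that is not in the right side would give the coset cycle $(1,\alpha),(g,\alpha')$.

**Lemma 4.** *If $\mathcal S$ is finite and $T\ge2$, Lemma 1 holds with a finite $\Omega$, provided (c) is only required to exclude cycles of length at most $T$.*

*Proof.* Let $\mathcal E$ be the set of pairs $(V,a)$ with $V$ closed and $a\notin r(V)$. Apply Otto's theorem to $\mathbb F_2^{\mathcal E}$, obtaining a group $G$ and a homomorphism $\pi:G\to\mathbb F_2^{\mathcal E}$. Put $\alpha_c=\{(V,a)\in\mathcal E:c\in V\}$. For $g$ uniform on $G$, define
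$$
s_c=gG[\alpha_c],\qquad
\beta_a=\sum_{V:(V,a)\in\mathcal E}\pi(g)_{(V,a)}\pmod2,
$$
where the cosets are named by distinct strings.

(a) Let $(A,a)$ be a rule, and suppose $g$ and $g'$ give the same strings on $A$. By (9), $g^{-1}g'$ is a product of generators $(V,a')$ with $A\subset V$. For each of them $a\in r(V)\subset V$. So the generator belongs to $\alpha_a$, and $a'\ne a$. It changes neither $s_a$ nor $\beta_a$.

(b) Right multiplication by the generator $(V,a)$ preserves the uniform law and all strings in $V$. It flips $\beta_a$ and no other bit.

(c) Represent the successive edges of a cycle by elements $g_i$. Consecutive edges share, alternately, a coset of $G[\alpha_a]$ and a coset of $G[\alpha_c]$. They are distinct edges, so their representatives lie in different cosets of $G[\alpha_a\cap\alpha_c]$. This is a coset cycle of the same length. $\square$

*Proof of Theorem 1, finite alphabet.* We may assume $T\ge2$. Keep only levels $1,\ldots,k(T)$ and use Lemma 4. Give the remaining probability to one extra feature, which has weight zero in (7) and is labeled 0 by every hypothesis. For $n\le T$, the proof of Lemma 2 only involves cycles of length at most $T$. For $t\le T$, the proof of Lemma 3 is unchanged. $\square$

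*Proof of Theorem 3.* For the upper bound, send the first $\lfloor b\rfloor$ labels uncoded. If $R=1$, Proposition 1 bounds the remaining cost by
$$
\sum_{b<t\le n}\frac bt\le1+b\ln\frac nb .
$$
If $R\ge2$, at time $t$ the coder already knows the features up to time $Rt$. It can code the labels from $t$ to $\min(Rt,n)$ as one block, with at most $b$ bits. At most $1+\log(n/b)/\rho$ blocks are needed.

For the lower bound, first take all functions on $\lfloor b\rfloor$ features, with uniform $p$ and a uniform prior on $h$. Each first visit to a feature costs at least one bit in expectation. Hence $S_n(R)\ge(1-1/e)\lfloor b\rfloor$, which gives the first term of (4).

Now put $d=\lfloor b/(22+6\rho)\rfloor$. If $d=0$, the second term of (4) is at most $22\log n\le11b$, and we are done. Otherwise, the finite class of Theorem 1 with $T=n$ has $B_n\le b$ and
$$
S_n(R)\ge\frac d{16}\ln\frac nd\ge\frac{b}{704(\rho+1)}\ln\frac nb .
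$$
This proves (4).

Finally, Proposition 1 gives $S_n(1)\le(1+\ln n)B_n$ for every class. Taking $b=2\log n$ in (4) gives a ratio of order $\log n$. $\square$

## 3 Consequences for Hyperparameter Selection

### 3.1 The Three DDL Procedures

Abolfazli et al. (2019, Table 1) give three ways to compute (1), and expect them to agree in most cases. Take the infinite class of Theorem 1 and the block code of length
$$
C(n)=\log n+(11+3\rho)d. \tag{10}
$$
An infinite class has $B_n\ge\log(n+1)$, so (10) is within an additive constant of minimax at every $n$.

Let $n\ge d$ and $n/R\le m<n$. Averaged over the prior, the values are as follows.

| Quantity | Value |
|---|---|
| Procedure 1: difference of the block codelengths (10) | $\log(n/m)/(n-m)$ |
| Procedure 2: any code for $Y_{m+1},\ldots,Y_n$ given $X^n,Y^m$ | at least $d/(16n)$ |
| Procedure 3: any sequential code started after sample $m$ | at least $d/(16n)$ |
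| Generalization error of any learner trained on $n$ samples | at least $d/(16(n+1))$ |

For the second row, the chain rule writes the code as a product of predictions $q_t(y_t\mid x^n,y^{t-1})$. These have lookahead $R$, since $n\le Rt$ for $t>m$. The last three rows then follow from (2). With $m=n/2$, procedure 1 reports $2/n$ whatever the value of $d$.

Using the exact length $B(x^n)$ in place of (10) does not remove the discrepancy. Its increments are nonnegative, and over the first $J$ doublings of $n$ they total at most $J+(11+3\rho)d$. With $m=n/2$, the average of $n\cdot\mathrm{DDL}$ over these sample sizes is therefore at most $2+o(1)$.

The effect also survives label noise. Suppose each label is flipped independently with a known probability $\eta<\frac12$. The uniform mixture over noiseless labelings has regret at most $B(x^n)$. On the event (7), the noisy label is still a fair bit. So the lower bound in (2) holds for the excess log-loss after multiplication by $1-H(\eta)$, where $H$ is the binary entropy.

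### 3.2 Selecting Between Two Models

Take the infinite class of Theorem 1 with $\rho=0$, and add a second feature $z$. Given $y=1$, let $z$ be uniform on $[-1,1]$. Given $y=0$, let it be uniform on $[-2,2]\setminus[-1,1]$. We compare two models, both of which are correct.

- $\mathcal M_1$ uses only $x$, with the class of Theorem 1 and the codelength (10).
- $\mathcal M_2$ uses only $z$, with the class of intervals containing 0. It has at most $(n/2+1)^2$ labelings, and we use the codelength $2\log(n/2+1)$.

For all $n>m\ge2$,
$$
\log\frac nm<2\log\frac{n+2}{m+2},
$$
since this inequality is equivalent to $nm>4$. Procedure 1 therefore selects $\mathcal M_1$ for every such $n$ and $m$.

Train $\mathcal M_2$ by predicting with certainty when all consistent intervals agree, and with probability $\frac12$ otherwise. Among $n+1$ samples, at most four have a label that is not forced by the others. These are the outermost positive and the innermost negative sample on each side of 0. The expected generalization error is thus at most $4/(n+1)$.

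Any learner for $\mathcal M_1$ is subject to (2). For $n\ge d$, the error of the selected model, averaged over the prior, is therefore at least $d/64$ times that of the rejected model. Here $d$ is arbitrary.

## 4 Conclusion

For noiseless binary labels and iid features with an unknown distribution, sequential coding can cost a factor of order $\log n$ more than block coding, and no more. The block codelength per sample is always an achievable generalization error. In general, the slope of the block codelength is not.

The obstruction is the block coder's knowledge of future features. DDL computed from a sequential coder is unaffected, since its expectation is an average of actual generalization errors. Our classes are built for the purpose, and the lower bounds use the fact that $p$ is unknown. They do not show a gap for linear regression or neural networks. They do show that computing DDL from a block codelength needs a justification specific to the model.
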